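# The Separator Search for $K$-separable Gaussian Graphical Models Is Hard to Avoid

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph of a weakly $K$-separable Gaussian graphical model on $p$ nodes can be learned by searching through all conditioning sets of size $K$, provided that the non-zero conditional covariances are bounded away from zero. Soh and Tatikonda (2019) do this in $O(p^{K+4})$ steps. We study how far this running time can be reduced. For every large $K$, we construct non-singular models with variances at most one, in which each conditional covariance of order at most $K$ is either zero because of graph separation or at least $2^{-K^{15}}$ in absolute value. For fixed $K$, the search learns these models from $O(\log p)$ samples. However, no algorithm learns them in time $f(K)p^{O(1)}$, however many samples it draws, unless W[1] has randomized fixed-parameter algorithms. No algorithm learns them in time $2^{K^{O(1)}}p^{K^{1-\epsilon}}$ unless 3-SAT with $M$ clauses can be solved in randomized time $2^{O(M^{1-\eta})}$ for some $\eta>0$. The hard models are ill-conditioned, and this is necessary. We give an algorithm whose operation count is polynomial in $p$, the condition number and the inverse normalized gap, with exponents that do not depend on $K$.

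**Keywords:** Gaussian graphical model selection, separable graphs, strong faithfulness, computational lower bounds, parameterized complexity

## 1. Introduction

A common way to learn a graphical model is to look for conditional independence relations with small conditioning sets (Castelo and Roverato (2006); Kalisch and Bühlmann (2007); Anandkumar et al. (2012)). A relation with $K$ conditioning variables can be tested from few samples. The price is computational, since there are about $p^K$ sets to try.

Soh and Tatikonda (2019) showed that in the Gaussian case this approach needs only two assumptions. The graph must be weakly $K$-separable, meaning that any two non-adjacent nodes can be separated by at most $K$ others. Also, each conditional covariance of order $K$ must be either zero or at least $\beta$ in absolute value. We call $\beta$ the gap. Their Theorem 10 recovers the graph from $O(\lambda_{\max}^2\beta^{-2}K\log p)$ samples. It requires neither faithfulness nor a lower bound on the smallest eigenvalue $\lambda_{\min}$ of the covariance matrix.

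There are reasons to hope that their $O(p^{K+4})$ running time can be made polynomial. Given the exact covariance matrix, one inversion reveals the graph. The gap is also a rigid assumption, since it constrains about $p^{K+2}$ determinants formed from only $p^2$ numbers. We show that the problem remains hard even when the gap does not depend on $p$.

Our contributions are the following.

- We reduce arbitrary systems of $K$ Boolean constraints to learning weakly $K$-separable models from samples. The models are faithful up to order $K$, their variances are at most one, and their gap depends on $K$ alone. It follows that learning is W[1]-hard under randomized reductions. Under the assumption on 3-SAT stated in the abstract, the exponent $K$ cannot be replaced by $K^{1-\epsilon}$, even at the cost of a factor $2^{K^{O(1)}}$.

- We give a way to build a covariance matrix that hides a solution of the constraints, while every conditional covariance of order at most $K$ that the solution does not force to vanish stays away from zero. This is the main technical step.

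- We locate the source of the hardness. Under the two assumptions above, and with $\lambda_{\max}\le 1$, the graph can be learned with a number of operations polynomial in $p$, $1/\beta$ and $1/\lambda_{\min}$. On the other hand, time $f(K)p^{O(1)}\lambda_{\min}^{-\gamma}$ is impossible on our models for every $\gamma<1$, under the same assumption on W[1].

Section 2 fixes notation and the model of computation. Section 3 states the lower bound, and Section 4 describes the hard models. Section 5 gives the algorithm for well-conditioned models. Section 6 discusses what the results leave open. The proofs are in the appendices.

### 1.1. Related Work

The closest lower bound is that of Korhonen et al. (2024). They show that $p^{\Omega(K)}$ conditional independence tests of bounded size may be needed to learn a graph of pairwise connectivity $K$. Their learner sees only the yes or no answers of an oracle. The bound does not apply to a learner that sees Gaussian data, and Theorem 9 below shows that such a learner can avoid the search on well-conditioned models. For graphs of bounded degree, Misra et al. (2020) use an exhaustive search to remove eigenvalue conditions, and Kelner et al. (2020) give polynomial time algorithms for some subclasses.

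Our models contain a sparse regression problem. With a fixed design, sparse regression is hard in the worst case (Natarajan (1995); Zhang et al. (2014); Foster et al. (2015); Gupte and Vaikuntanathan (2021)). For Gaussian designs, computational barriers have been studied by Kelner et al. (2022), Gupte et al. (2024) and Gao and Aragam (2025). To our knowledge, none of these works produces a gap for all low-order conditional covariances. They therefore do not settle the problem under the assumptions that make conditional independence testing work.

Several ingredients of our reduction are borrowed. Encoding a solution as a sparse linear dependence follows Natarajan (1995). Enforcing consistency by cancellation in a sum of vectors is standard, as in Abboud et al. (2014). Comparing assignments on random overlapping subsets is used by Dinur and Manurangsi (2018). Uniqueness of the solution comes from Mulmuley et al. (1987). The need to exclude unintended short dependences also arises for the Even Set problem, where Bhattacharyya et al. (2021) use codes over $\mathbb F_2$. We work over the reals and must also control non-principal minors, for which we use a different argument.

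## 2. Preliminaries

### 2.1. Notation

We write $[k]=\{1,\dots,k\}$. Logarithms are to base 2. The letters $c_0$, $C$ and $K_0$ denote positive absolute constants, and $C$ may change between statements. For a matrix $\boldsymbol M$, the submatrix with rows $I$ and columns $J$ is $\boldsymbol M_{IJ}$, and $\boldsymbol M_I=\boldsymbol M_{II}$.

### 2.2. Gaussian Graphical Model

Let $\boldsymbol X\sim\mathcal N(\boldsymbol 0,\boldsymbol\Sigma)$ be indexed by a set $\mathcal W$ of $p$ nodes, with $\boldsymbol\Sigma$ positive definite and $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$. The graph $\mathcal G$ joins $u$ and $v$ when $\boldsymbol\Omega_{uv}\ne0$. For $u,v\notin S$, the conditional covariance of order $|S|$ is

$$\boldsymbol\Sigma(u,v\mid S)=\boldsymbol\Sigma_{uv}-\boldsymbol\Sigma_{uS}\boldsymbol\Sigma_S^{-1}\boldsymbol\Sigma_{Sv}=\frac{\det\boldsymbol\Sigma_{S+u,\,S+v}}{\det\boldsymbol\Sigma_S},\tag{1}$$

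where $S+u$ lists the nodes of $S$ followed by $u$. These numbers are the entries of $(\boldsymbol\Omega_{S^c})^{-1}$. In particular, (1) is zero when $S$ separates $u$ from $v$ in $\mathcal G$.

**Definition 1** (Soh and Tatikonda (2019)) *A graph is weakly $K$-separable if each pair of non-adjacent nodes is separated by some set of at most $K$ other nodes.*

**Definition 2** *Let $\beta_K=2^{-K^{15}}$. The class $\mathcal C_K$ consists of the models, of any dimension, such that:*

1. *the graph is weakly $K$-separable;*
2. *$\boldsymbol\Sigma_{uu}\le1$ for all $u$;*
3. *$|\boldsymbol\Sigma(u,v\mid S)|\ge\beta_K$ whenever $|S|\le K$ and $u,v\notin S$ are distinct nodes that $S$ does not separate.*

The third condition is a form of strong faithfulness (Uhler et al. (2013)), imposed up to order $K$. It is stronger than the gap assumption of Soh and Tatikonda, so a lower bound for $\mathcal C_K$ applies to their setting.

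### 2.3. Sample Covariance

Let $\widehat{\boldsymbol\Sigma}(u,v\mid S)$ be the expression (1) computed from the scatter matrix of $n$ samples and divided by $n-|S|$. By the Schur complement property of the Wishart distribution (Soh and Tatikonda (2019), Proposition 15), it is distributed as an average of $n-|S|$ independent products of jointly normal variables. If all variances are at most one, Bernstein's inequality gives

$$\mathbb P\big(|\widehat{\boldsymbol\Sigma}(u,v\mid S)-\boldsymbol\Sigma(u,v\mid S)|\ge\epsilon\big)\le2\exp\{-c_0(n-|S|)\epsilon^2\},\qquad 0<\epsilon\le1.\tag{2}$$

A union bound shows that $n=O(\beta_K^{-2}K\log p)$ samples decide all relations of order $K$ for a model in $\mathcal C_K$. Thus the separator search learns $\mathcal C_K$ from $2^{K^{O(1)}}\log p$ samples with $2^{K^{O(1)}}p^{K+O(1)}$ operations.

### 2.4. Computation

A learner is a randomized algorithm that receives $K$ and $p$ and may draw independent samples. Drawing a sample costs at least one step. Reading a coordinate, rounded down to $j$ binary places, costs at least $j$ steps. There is no other limit on the number of samples. The learner *learns* a model if it outputs the graph with probability at least $2/3$.

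A *$(K,m,b)$-system* has $m$ Boolean variables and $K$ constraints. Each constraint depends on at most $b$ variables and is given by its truth table. To *solve* the system is to find a satisfying assignment with probability at least $2/3$ whenever one exists.

## 3. A Lower Bound on the Running Time

We state the main result as a reduction, which holds without any complexity assumption.

**Theorem 3** *Let $K\ge K_0$, $F\ge1$ and $1\le d\le K$ be integers. Suppose that a learner runs in time $T=Fp^d$ and learns every model in $\mathcal C_K$ with $\lambda_{\min}\ge\beta_K/T$. Then every $(K,m,b)$-system can be solved in time*

$$F^C\,2^{K^C}\,2^{Cd\,(b+m\log^2K/K)}.\tag{3}$$

*The solver is a single randomized algorithm that receives $K$, $F$ and $d$ and calls the learner.*

Recall that $k$-Clique is complete for the class W[1] (Downey and Fellows (1995)). It is conjectured to have no algorithm, randomized or not, with running time $g(k)N^{O(1)}$ on graphs with $N$ vertices.

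**Corollary 4** *Consider a learner that works for all $K\ge K_0$.*

1. *Let $f$ be computable and $0\le\gamma<1$. Suppose that, given $\lambda\in(0,1]$, it learns the models in $\mathcal C_K$ with $\lambda_{\min}\ge\lambda$ in time $f(K)p^{O(1)}\lambda^{-\gamma}$. Then $k$-Clique has a randomized algorithm with running time $g(k)N^{O(1)}$ for a computable $g$.*
2. *Let $0<\epsilon<1$. Suppose that it learns $\mathcal C_K$ in time $2^{K^{O(1)}}p^{K^{1-\epsilon}}$. Then, for some $\eta>0$, 3-SAT with $M$ clauses has a randomized algorithm with running time $2^{O(M^{1-\eta})}$.*

We add three remarks.

- Taking $\gamma=0$ in the first part addresses running time $f(K)p^{O(1)}$. Since $\lambda_{\max}\le p$ on $\mathcal C_K$, this covers every running time polynomial in $p$ and $\lambda_{\max}/\beta$.

- A system whose truth tables have size $N=2^b$ can be solved by trying $N^K$ combinations. We may assume $m\le Kb$, so (3) is $N^{O(d\log^2K)}$ for fixed $K$ and $F$. An exponent $d=o(K/\log^2K)$ would therefore solve all such systems in time $N^{o(K)}$.

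- We do not use the Exponential Time Hypothesis. The second part needs only that no fixed power of $M$ can be saved in the exponent for 3-SAT.

## 4. The Hard Models

The graph of a hard model is a clique together with one extra node $y$, which has $K$ neighbors in the clique. The clique nodes are partial assignments, and the neighbors of $y$ spell out a solution.

The idea is to arrange that the variables of a solution add up to a quantity that is known in advance. We can then sample $X_y$ without knowing the solution. The resulting covariance matrix may be singular, so we add a little independent noise. The difficulty is that this noise can destroy the gap.

**Example 1 (Noise destroys the gap)** *Let $Z_0,\dots,Z_6$ be independent standard normal variables, and let*

$$X_1=Z_0+Z_1+Z_3,\quad X_2=Z_0+Z_2+Z_4,\quad X_3=Z_0+Z_1+Z_2,\quad X_4=Z_0+Z_5+Z_6.$$

*Add independent noise of variance $\delta$ to each $X_i$. Then*

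$$\boldsymbol\Sigma(3,4\mid\{1,2\})=1-\frac{4}{4+\delta}=\frac{\delta}{4+\delta}.$$

*An accidental zero at $\delta=0$ has become a tiny non-zero value.*

The same problem occurs when one variable is a linear combination of at most $K$ others. We must exclude all such accidents among about $p^{K+2}$ minors, using integer weights whose size does not grow with $p$.

### 4.1. Lists of Partial Assignments

From now on $K\ge K_0$, and

$$A=K^9,\qquad \rho=200\log^2K/K.$$

The construction rests on the following family of sets.

**Proposition 5** *There are sets $B_1,\dots,B_K\subseteq[A]$, computable in time $2^{K^{O(1)}}$, that cover $[A]$, have size at most $2\rho A$ each, and have the following property. Let $L\subseteq[K]$ with $|L|\ge K/3$. Let $D_1,\dots,D_q\subseteq[A]$, where $q<K^2$ and $|D_i|\ge K^7$ for all $i$. Then there are real numbers $\theta_{l,U}$, indexed by $l\in L$ and $U\subseteq B_l$, such that*

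$$\sum_{l,U}\theta_{l,U}=1,\qquad\sum_{l,U:\ U\cap D_i=\emptyset}\theta_{l,U}=0\quad\text{for all }i\in[q].\tag{4}$$

Given a $(K,m,b)$-system, divide its variables into blocks $J_1,\dots,J_A$ of size at most $h=\lceil m/A\rceil$. Write $J_U=\bigcup_{a\in U}J_a$. Let $V_k$ consist of the variables of constraint $k$ together with $J_{B_k}$. Then

$$|V_k|\le b+2\rho m+A.\tag{5}$$

**Definition 6** *Lists $\mathcal W_k\subseteq\{0,1\}^{V_k}$, $k\in[K]$, are admissible if:*

1. *any two distinct members of a list differ in at least $K^7$ blocks;*
2. *there is exactly one way to choose one member from each list so that any two chosen members agree on their common variables.*

*We denote this choice by $S^*$.*

Let $V_0=\emptyset$ and $\mathcal W_0=\{y\}$, where $y$ is the empty assignment. The node set $\mathcal W$ is the disjoint union of $\mathcal W_0,\dots,\mathcal W_K$.

### 4.2. The Covariance Matrix

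A *label* is a pair $\ell=(\{k,l\},U)$ with $0\le k<l\le K$ and $U\subseteq[A]$. For $w\in\mathcal W_k\cup\mathcal W_l$, let $\ell(w)$ be the restriction of $w$ to $V_k\cap V_l\cap J_U$. Let $\sigma_\ell(w)$ equal $1$ on $\mathcal W_k$, $-1$ on $\mathcal W_l$, and $0$ elsewhere. Terms with $\sigma_\ell(w)=0$ are omitted below. Let $c_y=-K$, and let $c_w=1$ for $w\ne y$.

Given positive weights $t_\ell$, $t_0$ and $\tau$, define

$$X_w^\circ=\sum_\ell\sqrt{t_\ell}\,\sigma_\ell(w)Z_{\ell,\ell(w)}+\sqrt\tau\,c_wZ+\mathbf 1\{w=y\}\sqrt{t_0}\,Z_0,\tag{6}$$

where all the $Z$'s are independent standard normal variables. Let $\boldsymbol\Sigma^\circ$ be the covariance matrix of $\boldsymbol X^\circ$. In a sum over $S^*\cup\{y\}$, each label appears twice, with the same value and opposite signs. The coefficients $c_w$ also sum to zero. Hence

$$X_y^\circ=\sqrt{t_0}\,Z_0-\sum_{s\in S^*}X_s^\circ.\tag{7}$$

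The labels with $U=[A]$ enforce consistency. The other labels serve to exclude accidents. By (4), a suitable change of their weights shifts the variances of a few given nodes of one list and leaves their covariances unchanged. This has the same effect on those nodes as independent noise, while preserving (7).

---

**Algorithm 1:** Sampling without knowing $S^*$

**Input:** Lists $\mathcal W_1,\dots,\mathcal W_K$ and a positive integer $T$.

1. Set $H=2^{2K^{13}}$ and $\delta_0=2^{-3K^{14}}/T$.
2. Draw all weights independently and uniformly from $[2^{K^{13}}]$.
3. Let $\widetilde X_y=X_y^\circ$ and $\widetilde X_w=X_w^\circ+\sqrt{\delta_0}\,\xi_w$ for $w\ne y$, with new independent standard normal variables $\xi_w$.
4. Keeping the weights fixed, output $T$ independent copies of $\widetilde{\boldsymbol X}/\sqrt{2H}$.

---

**Theorem 7** *Let $K\ge K_0$ and let the lists be admissible. With probability at least $9/10$ over the weights, there is a model in $\mathcal C_K$ such that:*

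1. *its graph is the clique on $\mathcal W\setminus\{y\}$ together with the edges from $y$ to $S^*$;*
2. *$\lambda_{\min}\ge\beta_K/T$;*
3. *the law of $T$ samples from it is within total variation distance $1/50$ of the output of Algorithm 1.*

A learner that runs for $T$ steps on this output must therefore reveal $S^*$ with constant probability.

## 5. Well-conditioned Models

We now show that the search can be avoided when $\lambda_{\min}$ is not too small. Faithfulness is not assumed in this section. Rescale so that $\lambda_{\max}\le1$, and suppose that we know $\beta,\lambda\in(0,1]$ such that

$$\lambda_{\min}\ge\lambda,\qquad|\boldsymbol\Sigma(u,v\mid S)|\notin(0,\beta)\quad\text{for all }|S|=K\text{ and distinct }u,v\notin S.\tag{8}$$

Individual edges may be far too weak to detect. However, the gap forces a strong edge across every relevant cut.

**Proposition 8** *Assume $\lambda_{\max}\le1$ and (8). Let $|S|=K$, and let $U,V$ partition $S^c$. If $|\boldsymbol\Omega_{uv}|<\beta^3/4$ for all $u\in U$ and $v\in V$, then $\boldsymbol\Omega_{UV}=\boldsymbol 0$.*

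So the strong edges have the same separators of size $K$ as the whole graph. We find the strong edges by thresholding, as in Bickel and Levina (2008), and then find the separators by maximum flow.

---

**Algorithm 2:** Learning without a separator search

**Input:** Samples, $K$ and $\beta$.

1. For each pair $u,v$:
   - Fix any set $S$ of $K$ other nodes and form the matrix $\widehat{\boldsymbol\Sigma}(\cdot,\cdot\mid S)$.
   - Set its off-diagonal entries of absolute value below $\beta/2$ to zero.
   - Let $\widehat{\boldsymbol\Omega}_{uv}$ be the $(u,v)$ entry of the inverse.
2. Let $\mathcal G_0$ join the pairs with $|\widehat{\boldsymbol\Omega}_{uv}|\ge\beta^3/8$.
3. Output the pairs that cannot be separated in $\mathcal G_0$ by at most $K$ other nodes.

---

**Theorem 9** *Let $\mathcal G$ be weakly $K$-separable with $K\le p-2$, and assume $\lambda_{\max}\le1$ and (8). If*

$$n\ge K+C\beta^{-10}\lambda^{-4}\log(p/\eta),$$

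*then Algorithm 2 outputs the edge set of $\mathcal G$ with probability at least $1-\eta$. It uses $O(np^2+p^5)$ arithmetic operations.*

### 5.1. Comparisons to Existing Work

- *Running time:* Relative to Theorem 10 of Soh and Tatikonda (2019), Theorem 9 removes $K$ from the exponent. It pays with a higher power of $1/\beta$ and a power of $1/\lambda_{\min}$. By Corollary 4, the latter power cannot be brought below one in any such algorithm, unless W[1] has randomized fixed-parameter algorithms.

- *Faithfulness:* The hard models are faithful up to order $K$, while Theorem 9 allows unfaithful models. The lower bound is therefore due to the search for separators and not to the faithfulness test.

## 6. Discussion

*Strongly separable graphs:* Our graphs contain a large clique. The lower bound says nothing about the strongly $K$-separable graphs of Soh and Tatikonda, or about graphs of bounded degree.

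*The exponent:* The reduction loses a factor of order $\log^2K$, which comes from the density $\rho$ in Proposition 5. It also requires $K$ to be large. We do not rule out a running time such as $p^{K/2}$.

*The size of the gap:* The constant $\beta_K$ is independent of $p$ but very small, and we have not optimized it. We do not know whether the problem stays hard when the gap is an inverse polynomial in $K$.

## 7. Conclusion

For fixed $K$, small separators, bounded variances and a constant gap make a Gaussian graphical model learnable from logarithmically many samples. Under the complexity assumptions of Section 3, they do not allow the exponent of the running time to be made constant, or even $K^{1-\epsilon}$. A polynomial bound on the condition number does make it constant. Whether strong separability can play the same role remains open here.

## Appendix A. The Construction

Throughout this appendix, $K$ is larger than a suitable absolute constant.

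### A.1 Proof of Proposition 5

A *permutation system* consists of a set $L\subseteq[K]$ with $|L|\ge K/3$, a set $\mathcal F$ with $2\le|\mathcal F|\le K^2$, and permutations $\pi_l$ of $\mathcal F$ without fixed points, one for each $l\in L$. For $I\subseteq L$, write $f\sim_Ig$ if $f$ and $g$ lie in the same orbit of the group generated by $\{\pi_l:l\in I\}$.

**Lemma 10** *Fix a permutation system, and let $I$ contain each $l\in L$ independently with probability $\rho$. There are distinct $f,g\in\mathcal F$ with $\mathbb P(f\not\sim_Ig)\le K^{-5}$.*

**Proof** Draw $l_1,l_2,\dots$ independently and uniformly from $L$, and put $I_j=\{l_1,\dots,l_j\}$. Let $o_j(f)$ be the size of the orbit of $f$ under $I_j$. Let $\Phi_j$ be the average of $\log o_j(f)$ over $f\in\mathcal F$. Then $\Phi_0=0$ and $\Phi_j\le2\log K$.

Write $\pi=\pi_{l_{j+1}}$. If $f\not\sim_{I_j}\pi f$, then

$$o_{j+1}(f)\ge o_j(f)+o_j(\pi f)\ge2\sqrt{o_j(f)\,o_j(\pi f)}.$$

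Otherwise $o_{j+1}(f)\ge o_j(f)=\sqrt{o_j(f)\,o_j(\pi f)}$. Take logarithms and average over $f$. Since $\pi$ is a bijection,

$$\Phi_{j+1}\ge\Phi_j+\frac{|\{f:f\not\sim_{I_j}\pi f\}|}{|\mathcal F|}.\tag{9}$$

Let $r=\lfloor4\log K\rfloor+1$. Suppose that $\mathbb P(f\not\sim_{I_r}g)\ge1/2$ for all distinct $f,g$. The same then holds for each $I_j$ with $j<r$. Now $\pi$ is independent of $I_j$ and has no fixed point, so (9) gives $\mathbb E\Phi_r\ge r/2>2\log K$. This is impossible. Hence some distinct $f,g$ have $\mathbb P(f\not\sim_{I_r}g)<1/2$.

Let $r'=\lceil6\log K\rceil$. Dividing $rr'$ draws into $r'$ independent batches gives $\mathbb P(f\not\sim_{I_{rr'}}g)\le K^{-6}$.

Let $\nu$ be an independent Poisson variable with mean $\rho|L|\ge66\log^2K\ge2rr'$. The Chernoff bound gives $\mathbb P(\nu<rr')\le\exp(-\rho|L|/8)\le K^{-6}$. The set $I_\nu$ contains each $l$ independently with probability $1-e^{-\rho}\le\rho$, so it can be coupled to lie inside $I$. Therefore $\mathbb P(f\not\sim_Ig)\le2K^{-6}\le K^{-5}$. ∎

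**Lemma 11** *There are sets $B_1,\dots,B_K$ that cover $[A]$, have size at most $2\rho A$ each, and have the following property. In every permutation system, some distinct $f,g$ satisfy $f\not\sim_{I(a)}g$ for fewer than $K^5$ values $a\in[A]$, where $I(a)=\{l\in L:a\in B_l\}$. Such sets can be found in time $2^{K^{O(1)}}$.*

**Proof** Put each $a$ in each $B_l$ independently with probability $\rho$. The sets fail to cover $[A]$ with probability at most $Ae^{-\rho K}$. Some set is too large with probability at most $Ke^{-\rho A/3}$. Both bounds tend to zero as $K$ grows.

For a fixed system, take $f,g$ from Lemma 10. The sets $I(a)$ are independent. So the probability that $f\not\sim_{I(a)}g$ for at least $K^5$ values of $a$ is at most

$$\binom{K^9}{K^5}K^{-5K^5}\le(e/K)^{K^5}\le2^{-K^5}.$$

Up to renaming the elements of $\mathcal F$, there are at most $2^KK^2((K^2)!)^K\le2^{K^4}$ systems. A union bound proves existence. To find the sets, test all $2^{AK}$ families against all systems. ∎

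We now prove Proposition 5 for these sets.

**Proof** Suppose that (4) has no solution. Then the all-ones vector, indexed by the pairs $(l,U)$, lies in the span of the vectors $\mathbf 1\{U\cap D_i=\emptyset\}$. Put $D_0=\emptyset$. We obtain coefficients $\alpha_0=1,\alpha_1,\dots,\alpha_q$ such that

$$\sum_{i=0}^q\alpha_i\mathbf 1\{U\cap D_i=\emptyset\}=0\qquad\text{for all }l\in L,\ U\subseteq B_l.\tag{10}$$

Start with $R=[A]$, and call the sets $D_i\cap R$ traces. While two distinct traces differ in fewer than $K^5$ elements, delete those elements from $R$. Each step reduces the number of distinct traces. There are thus at most $q$ steps, and fewer than $K^7$ elements are deleted. At the end, distinct traces differ in at least $K^5$ elements, and only $D_0$ has an empty trace.

Give each trace the sum of the coefficients $\alpha_i$ of the sets that produce it. Let $\mathcal F$ be the set of traces whose sum is non-zero. Then $\emptyset\in\mathcal F$ and $|\mathcal F|\le K^2$.

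Fix $l\in L$, and divide $\mathcal F$ into classes according to $f\cap B_l$. As functions of $U\subseteq B_l\cap R$, the monomials

$$\mathbf 1\{U\cap E=\emptyset\}=\prod_{a\in E}\mathbf 1\{a\notin U\},\qquad E\subseteq B_l\cap R,$$

are linearly independent. By (10), the coefficients in each class sum to zero. Every class therefore has at least two members. Choose a permutation $\pi_l$ that cycles through each class. These permutations form a permutation system.

If $a\in B_l$, then $f$ and $\pi_lf$ either both contain $a$ or both omit it. Hence $f\sim_{I(a)}g$ implies that $f$ and $g$ agree at $a$. By Lemma 11, two distinct traces differ in fewer than $K^5$ elements. This is a contradiction. ∎

### A.2 The Minors Do Not Vanish

Fix admissible lists. In this section the weights are indeterminates, and we may substitute real values of either sign. By (6),

$$\boldsymbol\Sigma^\circ=\boldsymbol\Gamma(t)+\tau\boldsymbol c\boldsymbol c^T,\qquad\boldsymbol\Gamma(t)=t_0\boldsymbol M_0+\sum_\ell t_\ell\boldsymbol M_\ell.$$

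Here $\boldsymbol M_0$ has a single non-zero entry, equal to $1$, at $(y,y)$, and

$$(\boldsymbol M_\ell)_{uv}=\sigma_\ell(u)\sigma_\ell(v)\mathbf 1\{\ell(u)=\ell(v)\}.$$

For $w\notin S$, define

$$\Delta_S(t)=\det\boldsymbol\Gamma_S,\qquad P_{S,w}(t)=\det\begin{bmatrix}\boldsymbol\Gamma_S&\boldsymbol c_S\\ \boldsymbol\Gamma_{wS}&c_w\end{bmatrix}.$$

**Lemma 12** *If $|S|\le K$, $w\notin S$ and $(S,w)\ne(S^*,y)$, then $\Delta_S$ and $P_{S,w}$ are non-zero polynomials.*

**Proof** We use induction on $|S|$. For $S=\emptyset$, the polynomials are $1$ and $c_w\ne0$.

Let $S\ne\emptyset$ and put $S^+=S\cup\{w\}$. We will find a non-empty set $S'\subseteq S$ and a weight vector $\theta$ with the following property. On rows $S^+$ and columns $S$, the matrix $\boldsymbol\Gamma(\theta)$ equals $1$ at $(s,s)$ for $s\in S'$, and equals $0$ elsewhere.

This suffices. The coefficient of $x^{|S'|}$ in $P_{S,w}(t+x\theta)$ is then $P_{S\setminus S',w}(t)$, and in $\Delta_S(t+x\theta)$ it is $\Delta_{S\setminus S'}(t)$. Since $|S\setminus S'|<K$, both are non-zero by induction.

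Use the first of the following cases that applies.

*Case 1: $y\in S$.* Take $\boldsymbol\Gamma(\theta)=\boldsymbol M_0$ and $S'=\{y\}$.

*Case 2: $S^+$ meets all $K+1$ lists.* Then $w=y$, and $S$ has one member in each of $\mathcal W_1,\dots,\mathcal W_K$. Since $S\ne S^*$, two members $s\in\mathcal W_k$ and $s'\in\mathcal W_l$ disagree on $V_k\cap V_l$. Take $\boldsymbol\Gamma(\theta)=\boldsymbol M_{(\{k,l\},[A])}$ and $S'=\{s,s'\}$.

*Case 3: some $s\in S$ is the only member of $S^+$ in its list $\mathcal W_k$.* As Case 2 does not apply, $S^+$ misses some list $\mathcal W_l$. Take $\boldsymbol\Gamma(\theta)=\boldsymbol M_{(\{k,l\},\emptyset)}$ and $S'=\{s\}$.

*Case 4: every list that meets $S$ contains at least two members of $S^+$.* Then $S^+$ meets at most $K/2+1$ lists. The set $L$ of indices $l\in[K]$ with $S^+\cap\mathcal W_l=\emptyset$ has size at least $K/3$. Choose $k$ with $S'=S\cap\mathcal W_k\ne\emptyset$. Since $y\notin S$, we have $k\ge1$.

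For each pair of distinct nodes in $S^+\cap\mathcal W_k$, form the set of blocks in which they differ. There are at most $\binom{K+1}2<K^2$ such sets, and each has size at least $K^7$. Apply Proposition 5 and take

$$\boldsymbol\Gamma(\theta)=\sum_{l\in L}\ \sum_{U\subseteq B_l}\theta_{l,U}\,\boldsymbol M_{(\{k,l\},U)}.$$

Within $S^+$, this matrix is supported on $S^+\cap\mathcal W_k$. For $U\subseteq B_l$ we have $J_U\subseteq V_l$. So two nodes of $\mathcal W_k$ that differ in the set of blocks $D$ have the same value of the label $(\{k,l\},U)$ exactly when $U\cap D=\emptyset$. By (4), $\boldsymbol\Gamma(\theta)$ is the identity on $S^+\cap\mathcal W_k$, which gives the required property. ∎

Call a triple $(S,u,v)$ *ordinary* if $|S|\le K$, the nodes $u,v\notin S$ are distinct, and we do not have both $S=S^*$ and $y\in\{u,v\}$.

**Lemma 13** *With probability at least $9/10$ over the weights of Algorithm 1, every ordinary triple has $|\det\boldsymbol\Sigma^\circ_{S+u,\,S+v}|\ge1$.*

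**Proof** We first show that each such determinant is a non-zero polynomial in $(t,\tau)$. By Lemma 12, we can fix a real $t$ at which $\Delta_S$, $P_{S,u}$ and $P_{S,v}$ are all non-zero. Put

$$g=\boldsymbol\Gamma_{uv}-\boldsymbol\Gamma_{uS}\boldsymbol\Gamma_S^{-1}\boldsymbol\Gamma_{Sv},\qquad z=\boldsymbol c_S^T\boldsymbol\Gamma_S^{-1}\boldsymbol c_S,\qquad r_w=c_w-\boldsymbol\Gamma_{wS}\boldsymbol\Gamma_S^{-1}\boldsymbol c_S=\frac{P_{S,w}}{\Delta_S}.$$

Bordering the matrix and taking the Schur complement of $\boldsymbol\Gamma_S$ gives

$$\det\boldsymbol\Sigma^\circ_{S+u,\,S+v}=\det\begin{bmatrix}\boldsymbol\Gamma_{S+u,\,S+v}&\boldsymbol c_{S+u}\\-\tau\boldsymbol c_{S+v}^T&1\end{bmatrix}=\Delta_S\big[g(1+\tau z)+\tau r_ur_v\big].$$

If this vanished for all $\tau$, we would have $g=0$ and then $r_ur_v=0$, which is false.

Next we count these polynomials. The entries of $\boldsymbol\Sigma^\circ$ on an ordered tuple of at most $K+2$ nodes are linear forms in the weights. They are determined by two kinds of data:

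- the list to which each node belongs;
- for each $k<l$, each pair of the nodes in $\mathcal W_k\cup\mathcal W_l$ and each $a\in[A]$, whether the two nodes agree on $V_k\cap V_l\cap J_a$.

Whatever the value of $p$, the number of distinct polynomials is therefore at most

$$(K+2)(K+1)^{K+2}\,2^{\binom{K+2}2\binom{K+1}2A}\le2^{K^{13}/2}.$$

Each has degree at most $K+1$. A non-zero polynomial of degree $j$ vanishes with probability at most $j/Q$ when its arguments are independent and uniform on $[Q]$ (Schwartz (1980)). So the probability that any of ours vanishes is at most $(K+1)2^{-K^{13}/2}\le1/10$. Their values are integers, which completes the proof. ∎

### A.3 Proof of Theorem 7

**Proof** Fix weights as in Lemma 13. There are at most $K^22^A$ labels, so all entries of $\boldsymbol\Sigma^\circ$ are at most $H$ in absolute value. For $\delta\in[\delta_0/2,\delta_0]$, define

$$X_w=X_w^\circ+\sqrt\delta\,\xi_w\quad(w\ne y),\qquad X_y=\sqrt{t_0}\,Z_0-\sum_{s\in S^*}X_s.\tag{11}$$

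Let $\boldsymbol\Sigma^\delta$ be the covariance matrix of $\boldsymbol X$. Our model will be $\boldsymbol\Sigma=\boldsymbol\Sigma^\delta/(2H)$ for a suitable $\delta$. Write $\mathcal W'=\mathcal W\setminus\{y\}$.

*Smallest eigenvalue.* The linear map that replaces $X_y$ by $X_y+\sum_{s\in S^*}X_s$ has norm at most $1+\sqrt K$. The image $(\boldsymbol X_{\mathcal W'},\sqrt{t_0}Z_0)$ has covariance at least $\delta\boldsymbol I$, because $Z_0$ is independent of $\boldsymbol X_{\mathcal W'}$. Hence

$$\lambda_{\min}(\boldsymbol\Sigma)\ge\frac{\delta}{2H(1+\sqrt K)^2}\ge\frac{\beta_K}T.$$

*Graph.* By (11), the $(y,w)$ entry of $(\boldsymbol\Sigma^\delta)^{-1}$ is $1/t_0$ for $w\in S^*$ and zero for the other $w\in\mathcal W'$. Its block on $\mathcal W'$ is

$$(\boldsymbol\Sigma^\circ_{\mathcal W'}+\delta\boldsymbol I)^{-1}+t_0^{-1}\mathbf 1_{S^*}\mathbf 1_{S^*}^T.$$

An off-diagonal entry of this block is a rational function of $\delta$. As $\delta\to\infty$, it equals a constant minus $\boldsymbol\Sigma^\circ_{uv}\delta^{-2}$, up to an error $O(\delta^{-3})$. Lemma 13 with $S=\emptyset$ gives $\boldsymbol\Sigma^\circ_{uv}\ne0$, so the function has finitely many zeros.

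For all but finitely many $\delta$, the graph is thus as claimed. It is weakly $K$-separable, since $S^*$ separates $y$ from all its non-neighbors. In particular, if $|S|\le K$ and $S$ does not separate $u$ from $v$, then $(S,u,v)$ is ordinary.

*Gap.* By (7), $X_y=X_y^\circ-\sqrt\delta\sum_{s\in S^*}\xi_s$. So the entries of $\boldsymbol\Sigma^\delta$ and $\boldsymbol\Sigma^\circ$ differ by at most $K\delta$. The entries of $\boldsymbol\Sigma^\delta$ are at most $2H$ in absolute value, and $\boldsymbol\Sigma$ has variances at most one. A minor of size at most $K+1$ changes by at most

$$(K+1)!\,(K+1)\,K\delta\,(2H)^K\le1/2.$$

Hadamard's inequality gives $\det\boldsymbol\Sigma_S^\delta\le(2H)^K$. By (1) and Lemma 13, every ordinary triple has

$$|\boldsymbol\Sigma(u,v\mid S)|\ge\tfrac12(2H)^{-K-1}\ge\beta_K.$$

*Sampling.* Let $\widetilde{\boldsymbol X}^\delta$ be the vector of Algorithm 1 with $\delta$ in place of $\delta_0$. Condition on all the underlying normal variables except $Z_0$. Then $\boldsymbol X$ and $\widetilde{\boldsymbol X}^\delta$ agree on $\mathcal W'$. Their $y$-coordinates are normal with variance $t_0\ge1$, and their means differ by $\sqrt\delta\sum_{s\in S^*}\xi_s$. By convexity, the Kullback–Leibler divergence between the two laws is at most $K\delta/2$. By Pinsker's inequality, the total variation distance for $T$ samples is at most $\sqrt{TK\delta}/2\le1/100$.

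The covariance matrix of $\widetilde{\boldsymbol X}^\delta$ is positive definite and continuous in $\delta$. We can therefore choose $\delta$ outside the finite exceptional set and so close to $\delta_0$ that $T$ samples of $\widetilde{\boldsymbol X}^\delta$ and of $\widetilde{\boldsymbol X}^{\delta_0}$ are within distance $1/100$. The triangle inequality gives the third claim. ∎

## Appendix B. Running Time Analysis

### B.1 Proof of Theorem 3

We use the isolation lemma.

**Proposition 14** (Mulmuley et al. (1987)) *Let $\omega_1,\dots,\omega_m$ be independent and uniform on $[2m]$. For any non-empty subset of $\{0,1\}^m$, with probability at least $1/2$ exactly one of its members minimizes the cost $\sum_i\omega_ix_i$.*

**Proof of Theorem 3** Compute the sets $B_k$ and $V_k$, and draw costs $\omega_i$. For each $k$, enumerate the assignments of $V_k$ that satisfy constraint $k$.

*Making the lists admissible.* Call two distinct assignments of $V_k$ close if they differ in fewer than $K^7$ blocks. Each assignment is close to fewer than $2^{A+hK^7}$ others. We can therefore color the assignments greedily with $2^{A+hK^7}$ colors so that close assignments get different colors.

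The *tag* of an assignment consists of its color and its cost on each block $J_a$ with $a\in B_k$. The number of ways to choose one tag for each $k$ is at most

$$\big(2^{A+hK^7}(2m^2+1)^A\big)^K\le2^{2m/K+K^{O(1)}}.\tag{12}$$

For each choice, let $\mathcal W_k$ consist of the enumerated assignments of $V_k$ that have the chosen tag. The first condition of Definition 6 always holds.

Suppose that the system has a unique solution $x^*$ of minimum cost, and consider the tags of its restrictions to $V_1,\dots,V_K$. The sets $B_k$ cover $[A]$. So any consistent choice from these lists defines an assignment of all $m$ variables. That assignment satisfies every constraint and has the same cost as $x^*$ on every block. It must equal $x^*$. These lists are thus admissible, and $S^*$ consists of the restrictions of $x^*$.

*The solver.* For every choice of tags with non-empty lists, put $p=|\mathcal W|$ and $T=Fp^d$. Run the learner for at most $T$ steps on the output of Algorithm 1. If the reported neighbors of $y$ combine into a satisfying assignment, return it.

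*Precision.* The learner sees at most $T$ samples, rounded down to $T$ binary places. Each coordinate is normal with variance at least $1/(2H)$. It lies within $\zeta$ of a multiple of $2^{-T}$ with probability at most $2\zeta(2^T+\sqrt{2H})$.

Take $\zeta=2^{-T}/(1000\,TpH)$. Each sample involves at most $2^{K^{O(1)}}p$ standard normal variables. In time polynomial in $T$ and $2^{K^{O(1)}}$, we can approximate all coordinates within $\zeta$, except with probability $1/100$. The learner then sees exactly the rounded output of Algorithm 1, except with probability at most $1/50$.

*Success probability and time.* By Proposition 14 and Theorem 7, a satisfiable system is solved with probability at least

$$\frac12\cdot\frac9{10}\cdot\Big(\frac23-\frac1{50}-\frac1{50}\Big)>\frac14.$$

Four independent repetitions raise this above $2/3$.

By (5), $p\le1+K2^{b+2\rho m+A}$. The enumeration and coloring take time polynomial in this bound. Each choice of tags costs $(T2^{K^{O(1)}})^{O(1)}$ further steps. Multiplying by (12) and using $d\le K$ gives (3). ∎

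### B.2 Proof of Corollary 4

**Proof** For the first part, let the running time be $f(K)p^a\lambda^{-\gamma}$ with $a\ge1$. We may take $\gamma$ rational. Put

$$d=\lceil a/(1-\gamma)\rceil,\qquad F=\big\lceil(f(K)/\beta_K)^{1/(1-\gamma)}\big\rceil,\qquad T=Fp^d.$$

With $\lambda=\beta_K/T$, the running time is at most $T^{1-\gamma}T^\gamma=T$. So Theorem 3 applies for all $K\ge\max\{K_0,d\}$.

Given a graph on $N$ vertices, encode $k$ vertices by $m=k\lceil\log N\rceil$ bits. For each of the $\binom k2$ pairs, impose the constraint that the two codes name adjacent vertices. Add trivial constraints to reach $K=\max\{k^2,K_0,d\}$. Then $b=2\lceil\log N\rceil$ and $m\log^2K/K=O(\log N)$. Since $d$ is constant, (3) is $g(k)N^{O(1)}$.

For the second part, take $F=2^{K^a}$ for a constant integer $a\ge1$, and $d=\lceil K^{1-\epsilon}\rceil$. Given a formula with $M$ clauses, where $M$ is large, let $K=\lceil M^{1/(2a+2C)}\rceil$, with $C$ as in (3). Divide the clauses evenly into $K$ constraints. Then $m\le3M$ and $b\le3\lceil M/K\rceil$, and the truth tables can be written in time $2^bM^{O(1)}$. The logarithm of (3) is

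$$O\big(\sqrt M+MK^{-\epsilon}\log^2K\big)=O(M^{1-\eta})$$

for some $\eta>0$. ∎

### B.3 Proof of Proposition 8

**Proof** Let $\boldsymbol Q=(\boldsymbol\Omega_{S^c})^{-1}$, so that $\boldsymbol Q_{uv}=\boldsymbol\Sigma(u,v\mid S)$. Its eigenvalues lie in $[\lambda,1]$, so each row has Euclidean norm at most one. By (8), each row has at most $\beta^{-2}$ non-zero off-diagonal entries, and its $\ell_1$ norm is at most $1+1/\beta\le2/\beta$.

Let $\boldsymbol\Pi$ be the coordinate projection onto $U$. Then

$$\boldsymbol\Pi\boldsymbol Q-\boldsymbol Q\boldsymbol\Pi=\boldsymbol Q\,(\boldsymbol\Omega_{S^c}\boldsymbol\Pi-\boldsymbol\Pi\boldsymbol\Omega_{S^c})\,\boldsymbol Q.$$

Up to sign, the non-zero entries of the middle factor are entries of $\boldsymbol\Omega_{UV}$. For $u\in U$ and $v\in V$, the $(u,v)$ entry on the left is $\boldsymbol Q_{uv}$. Therefore

$$|\boldsymbol Q_{uv}|<(2/\beta)^2\cdot\beta^3/4=\beta.$$

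By (8), $\boldsymbol Q_{UV}=\boldsymbol 0$. So $\boldsymbol Q$ is block diagonal, and so is its inverse $\boldsymbol\Omega_{S^c}$. ∎

### B.4 Proof of Theorem 9

**Proof** Put $\epsilon=\beta^5\lambda^2/40$. The algorithm computes at most $p^4$ sample conditional covariances. By (2), with probability at least $1-\eta$ all of them are within $\epsilon$ of their true values. Assume that this holds.

Fix one of the sets $S$, and let $\boldsymbol Q$ be as in the previous proof. Since $\epsilon<\beta/2$, the thresholded matrix $\widehat{\boldsymbol Q}$ has the same off-diagonal support as $\boldsymbol Q$. Bounding the spectral norm by the largest absolute row sum gives

$$\|\widehat{\boldsymbol Q}-\boldsymbol Q\|_2\le2\epsilon/\beta^2=\beta^3\lambda^2/20\le\lambda/2.$$

Hence

$$\|\widehat{\boldsymbol Q}^{-1}-\boldsymbol\Omega_{S^c}\|_2\le2\lambda^{-2}\|\widehat{\boldsymbol Q}-\boldsymbol Q\|_2\le\beta^3/10.$$

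It follows that $\mathcal G_0$ is a subgraph of $\mathcal G$ and contains every edge with $|\boldsymbol\Omega_{uv}|\ge\beta^3/4$.

If $u$ and $v$ are not adjacent in $\mathcal G$, then at most $K$ nodes separate them in $\mathcal G$, and hence in $\mathcal G_0$.

Conversely, suppose that at most $K$ nodes separate them in $\mathcal G_0$. Enlarge the separator to a set $S$ of exactly $K$ nodes other than $u$ and $v$. Let $U$ be the component of $u$ in $\mathcal G_0-S$, and let $V=S^c\setminus U$. Proposition 8 gives $\boldsymbol\Omega_{UV}=\boldsymbol 0$, so $u$ and $v$ are not adjacent in $\mathcal G$. The output is therefore correct.

The scatter matrix costs $O(np^2)$ operations. For each pair, the first step costs $O(p^3)$. By Menger's theorem, the last step needs at most $K+1$ augmenting path searches per pair, each of cost $O(p^2)$. The total is $O(np^2+p^5)$. ∎
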